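\documentclass[letterpaper,conference,twocolumn,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Zi}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eq}{\triangleq}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Cb}{\mathcal{C}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Achievability Proof for the Quadratic Gaussian
Rate-Distortion Function with Source Uncorrelated Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derpich, {\O}stergaard and Quevedo showed that, for zero-mean Gaussian
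sources, variable-rate coders with shared randomness achieve the quadratic
rate-distortion function (RDF) for errors uncorrelated with the source.
We give a short, self-contained proof that needs neither good lattices nor
channel simulation. The coder rounds a linearly transformed source block to
the nearest point of a homogeneous Poisson process. Translation invariance
makes the error independent of the source, and one application of Gibbs'
inequality bounds the rate. For every source covariance, every positive
distortion and every block length $N\geq 2$, the rate exceeds the
$N$-dimensional RDF by at most $\log(4N)/(2N)$ per dimension. An additional
counting argument recovers achievability by shaped dithered lattice
quantizers, with a loss of at most $5\log(5N)/(2N)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
For a zero-mean stationary Gaussian source with power spectral density $S_X$,
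reverse water-filling at a level $\theta$ gives Shannon's rate-distortion
function under mean squared error~\cite{gallag68}:
\begin{align*}
R(D)&=\frac{1}{4\pi}\int_{-\pi}^{\pi}
      \log\max\{1,S_X(\omega)/\theta\}\,d\omega,\\
D&=\frac{1}{2\pi}\int_{-\pi}^{\pi}\min\{\theta,S_X(\omega)\}\,d\omega .
\end{align*}
The optimal error is orthogonal to the reconstruction. The error of a
subtractively dithered quantizer is instead orthogonal to the \emph{source},
and Derpich, {\O}stergaard and Goodwin~\cite{derost08} introduced the
appropriate benchmark for coders of this kind.

Let $X^{(N)}$ consist of the first $N$ samples of a zero-mean Gaussian source.
We write $\bK_X$ for the covariance matrix of $X$ and $|\cdot|$ for the
determinant, and we use natural logarithms. Call a reconstruction
$Y=X^{(N)}+Z$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\Ex[X^{(N)}Z^T]=\boldsymbol{0},\quad \tfrac1N\tr\bK_Z\leq D,\quad |\bK_Z|>0,
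\end{equation}
and put
\begin{equation}\label{eq:def}
R_N^\perp(D)\eq\inf_{Y\ \text{admissible}}\tfrac1N I(X^{(N)};Y).
\end{equation}
This is finite for $D>0$, since one may take $Z$ to be independent white
Gaussian noise. The limit as $N\to\infty$, when it exists, is denoted by
$R^\perp(D)$. For a stationary source with $S_X>0$ almost everywhere,
\cite[Theorem~2]{derost08} gives
\begin{equation}\label{eq:stationary}
R^\perp(D)=\frac1{2\pi}\int_{-\pi}^{\pi}
\log\frac{\sqrt{S_X+\alpha}+\sqrt{S_X}}{\sqrt\alpha}\,d\omega,
\end{equation}
where $\alpha>0$ solves
$\int_{-\pi}^{\pi}\big(\sqrt{S_X^2+\alpha S_X}-S_X\big)d\omega=4\pi D$.

Derpich, {\O}stergaard and Quevedo~\cite[Theorem~1]{derque08} proved that
$R^\perp(D)$ is \emph{achievable}: there are randomized coders with admissible
outputs whose rates $R_N$ satisfy $R_N-R_N^\perp(D)\to0$. Their proof joins
the entropy formula for dithered quantizers~\cite{zamfed92}, a divergence
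comparison, and the existence of lattices with white, asymptotically Gaussian
quantization noise~\cite{zamfed96}. The last ingredient carries most of the
difficulty. Simpler proofs that good lattice quantizers exist were later given
in~\cite{ordere16,ordent25}.

A second route is channel simulation~\cite{harsha10}. The strong functional
representation lemma of Li and El~Gamal~\cite{lielg18}, applied to the optimal
test channel, implies the theorem and even makes the error exactly Gaussian.
The work then lies in that lemma. The shortest proofs we
know~\cite{lielg18,li26} have three stages. They show that a
likelihood-weighted choice among Poisson arrivals samples the channel exactly,
bound the entropy of the chosen index by an auxiliary quantity, and compare
that quantity with the mutual information. The rejection sampling proof
in~\cite{hill26} assumes a bounded density ratio, which the Gaussian test
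channel lacks. In related work, Ling and Li~\cite{linli24} combine dither with
rejection sampling to make the error uniform on a ball, and Akyol and
Rose~\cite{akyros13} study a per-letter constraint for memoryless sources by
way of Shannon's theorem.

In this paper we exploit the fact that~\eqref{eq:admissible} involves only
second moments. No particular error law has to be produced, and the codebook
needs no algebraic structure. It suffices to round to the nearest point of a
homogeneous Poisson process. The distortion then follows from the probability
that a ball is empty, and the rate from the fact that a probability density,
summed over the codebook, has mean one. There is no lattice to construct, no
sampling rule to verify and no auxiliary information measure to estimate. For
every $D>0$ and $N\geq2$ the rate loss is at most $\log(4N)/(2N)$. We end by
showing that the same rate bound, together with a counting argument, also
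yields the lattice coders of~\cite{derque08}. The separate results
of~\cite{derque08} on causal transforms and noise shaping are not revisited.

The ingredients have precedents. The closest in spirit is the work of
Kontoyiannis and Zamir~\cite{konzam06}, who relate entropy-coded, nearly flat
random codebooks to dithered lattices in the limit of large dimension. Our
distortion calculation is Zador's random quantizer bound~\cite{zador82}, from
high-resolution theory. Stationary point processes serve as channel codebooks
in~\cite{anabac15}. Adapting the entropy coder to the realized codebook is
central to~\cite{hill26}, and the proof of~\cite[Theorem~8]{li26} obtains a
counterpart of our Lemma~\ref{lem:entropy} from the Mecke equation. Our
contribution is to observe that plain nearest-point rounding, analyzed in this
way, proves the whole theorem at every resolution.

\section{Background on Stationary Random Codebooks}\label{sec:background}
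In a \emph{randomized coder}, the encoder and the decoder share a random
element $\Cb$ that is independent of the source. The reconstruction $Y$ is a
function of $(X^{(N)},\Cb)$ and takes countably many values for each value of
$\Cb$. As in~\cite{derque08}, where $\Cb$ is the dither, the rate is
\begin{equation}\label{eq:rate}
R_N\eq\tfrac1N H(Y|\Cb).
\end{equation}
A prefix code attains this rate to within one bit per block.

For us $\Cb$ will be a \emph{stationary codebook}, by which we mean a random,
nonempty, locally finite subset of $\Rl^N$ such that
\begin{enumerate}
\item[(i)] $\Cb-x$ has the same law as $\Cb$, for every $x\in\Rl^N$;
\item[(ii)] $\Ex\sum_{c\in\Cb}g(c)=\int g(x)\,dx$, for every measurable
$g\geq0$.
\end{enumerate}
Let $\Q(x)$ be the point of $\Cb$ nearest to $x$, with ties broken
lexicographically, and put $E\eq\Q(0)$. The error $\Q(x)-x$ is the point of
$\Cb-x$ nearest to the origin. Hence, by~(i),
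\begin{equation}\label{eq:indep}
\Q(x)-x\ \text{ has the law of $E$, for every } x\in\Rl^N .
\end{equation}

The \emph{Poisson codebook} is obtained by tiling $\Rl^N$ with unit cubes and
placing in each, independently, a $\mathrm{Poisson}(1)$ number of independent
uniform points. The numbers of points in disjoint Borel sets are then
independent Poisson variables whose means are the volumes of the sets, and
this property determines the law of $\Cb$~\cite[Ch.~3]{laspen17}. That law is
therefore invariant under all isometries, which gives~(i). Property~(ii) holds
for indicator functions, and hence for all $g\geq 0$ by monotone convergence.

Let $v_N=\pi^{N/2}/\Gamma(N/2+1)$ be the volume of the unit ball. Stirling's
bound $\Gamma(a+1)\leq\sqrt{2\pi a}\,(a/\ee)^a\ee^{1/(12a)}$ at $a=N/2$ gives
\begin{equation}\label{eq:stirling}
(2\pi\ee/N)^N v_N^{-2}\leq\pi N\ee^{1/(3N)}<4N,\qquad N\geq2 .
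\end{equation}
The next lemma is Zador's calculation~\cite{zador82}.

\begin{lem}\label{lem:poisson}
\emph{For the Poisson codebook in dimension $N\geq2$, the error $E$ has zero
mean and $0<|2\pi\ee\bK_E|<4N$.}
\end{lem}
\begin{IEEEproof}
The variable $T=v_N\|E\|^N$ exceeds $t$ exactly when the closed ball of volume
$t$ about the origin contains no codeword. This has probability $\ee^{-t}$, so
$\Ex T=1$, and Jensen's inequality gives
$\Ex\|E\|^2=v_N^{-2/N}\Ex T^{2/N}\leq v_N^{-2/N}$. The nearest point is almost
surely unique, so the law of $E$ is invariant under orthogonal maps. Thus
$\Ex E=0$ and $\bK_E=\sigma^2\bI$ with $0<\sigma^2\leq v_N^{-2/N}/N$. Now
apply~\eqref{eq:stirling}.
\end{IEEEproof}

\section{Achievability of $R^\perp(D)$}\label{sec:achiev}
By~(ii), the values of a density at the codewords sum to one on average. After
normalization they can serve as the probabilities of an entropy coder, and the
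normalization costs nothing in expectation.

\begin{lem}\label{lem:entropy}
\emph{Let $\Cb$ be a stationary codebook, and let $\hat U$ be any random point
of $\Cb$ with zero mean and positive definite covariance matrix. Then}
\[
H(\hat U|\Cb)\leq\tfrac12\log|2\pi\ee\bK_{\hat U}| .
\]
\end{lem}
\begin{IEEEproof}
Let $g$ be the density of $\mathcal N(\boldsymbol 0,\bK_{\hat U})$ and let
$S=\sum_{c\in\Cb}g(c)$. By~(ii), $\Ex S=1$. Hence $g/S$ is almost surely a
probability mass function on $\Cb$, and
\begin{align*}
H(\hat U|\Cb)&\overset{(a)}{\leq}\Ex\log\frac{S}{g(\hat U)}
\overset{(b)}{\leq}\Ex[S-1]-\Ex\log g(\hat U)\\
&=\tfrac12\log|2\pi\ee\bK_{\hat U}| ,
\end{align*}
where $(a)$ is Gibbs' inequality (entropy is at most cross-entropy), applied
conditionally on $\Cb$, and $(b)$ uses $\log S\leq S-1$.
\end{IEEEproof}

To compare the rate with~\eqref{eq:def} we use, as does~\cite{derque08}, the
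standard fact that Gaussian errors minimize the mutual
information~\cite[Lemma~1]{derost08}. We include a proof, which allows $\bK_X$
to be singular.

\begin{lem}\label{lem:gauss}
\emph{If $X\sim\mathcal N(\boldsymbol 0,\bK_X)$, $\Ex[XZ^T]=\boldsymbol 0$ and
$|\bK_Z|>0$, then}
\[
I(X;X+Z)\geq\tfrac12\log\frac{|\bK_X+\bK_Z|}{|\bK_Z|}.
\]
\end{lem}
\begin{IEEEproof}
Put $Y=X+Z$, so that $\bK_Y=\bK_X+\bK_Z$. We may assume that
$\bK_X\neq\boldsymbol 0$ and $I(X;Y)<\infty$. Write $X=\bA V$, with $V$
standard Gaussian and $\bA$ of full column rank. Then $\Ex[VY^T]=\bA^T$, so
$\tilde V=V-\bA^T\bK_Y^{-1}Y$ satisfies
\[
|\bK_{\tilde V}|=|\bI-\bA^T\bK_Y^{-1}\bA|=|\bI-\bK_Y^{-1}\bK_X|
=\frac{|\bK_Z|}{|\bK_Y|}.
\]
Since the Gaussian law maximizes entropy for a given covariance,
$I(X;Y)=h(V)-h(\tilde V|Y)\geq h(V)-h(\tilde V)
\geq-\frac12\log|\bK_{\tilde V}|$.
\end{IEEEproof}

The main theorem follows by a linear change of variables.

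\begin{thm}\label{thm:main}
\emph{Let the source be any infinite zero-mean Gaussian sequence, and let
$D>0$. For every $N\geq2$ there is a randomized coder for $X^{(N)}$ whose
output is admissible, whose error has zero mean and is independent of the
source, and whose rate satisfies
\begin{equation}\label{eq:main}
0\leq R_N-R_N^\perp(D)\leq\frac{\log(4N)}{2N}.
\end{equation}
In particular, $R^\perp(D)$ is achievable.}
\end{thm}
\begin{IEEEproof}
Write $X$ for $X^{(N)}$, and let $X+Z$ be any admissible reconstruction. Take
the Poisson codebook and define
\begin{equation}\label{eq:coder}
\bM=\bK_Z^{1/2}\bK_E^{-1/2},\quad \hat U=\Q(\bM^{-1}X),\quad Y=\bM\hat U .
\end{equation}
By~\eqref{eq:indep}, the conditional law of $Y-X$ given the whole source is
that of $\bM E$. So the error is independent of the source, with zero mean and
covariance $\bM\bK_E\bM^T=\bK_Z$, and $Y$ is admissible. Moreover, $\hat U$
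has zero mean and covariance $\bM^{-1}(\bK_X+\bK_Z)\bM^{-T}$. Since
$|\bM|^2=|\bK_Z|/|\bK_E|$, Lemmas~\ref{lem:entropy} and~\ref{lem:gauss} give,
in turn,
\begin{align}
NR_N&\leq\tfrac12\log\frac{|\bK_X+\bK_Z|}{|\bK_Z|}
       +\tfrac12\log|2\pi\ee\bK_E|\label{eq:anysource}\\
&\leq I(X;X+Z)+\tfrac12\log|2\pi\ee\bK_E| .\label{eq:loss}
\end{align}
By Lemma~\ref{lem:poisson}, the last term is strictly less than
$\frac12\log(4N)$. Choosing $Z$ close enough to optimal in~\eqref{eq:def}
proves the upper bound in~\eqref{eq:main}. The lower bound holds because $Y$
is admissible and $H(Y|\Cb)\geq I(X;Y|\Cb)=I(X;Y,\Cb)\geq I(X;Y)$.
\end{IEEEproof}

\begin{rem}
\begin{enumerate}
\item Stationarity of the source is not assumed, so vector processes and
parallel sources are covered by listing their samples in one sequence. For a
stationary source with $S_X>0$ almost everywhere, $R_N$ tends
to~\eqref{eq:stationary}.
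\item If $|\bK_X|>0$, the infimum in~\eqref{eq:def} is attained, with
$\bK_Z=\frac12(\bK_X^2+\alpha\bK_X)^{1/2}-\frac12\bK_X$ and $\alpha$ fixed by
$\tr\bK_Z=ND$~\cite[Theorem~1]{derost08}. The coder can then be given exactly
this error covariance.
\item Gaussianity enters only through Lemma~\ref{lem:gauss}. The independence
of the error and the bound~\eqref{eq:anysource} hold for every zero-mean
source with covariance $\bK_X$.
\item As in~\cite{derque08}, the error is asymptotically Gaussian in
divergence per dimension. The proof of Lemma~\ref{lem:poisson} shows that $E$
has density $\exp(-v_N\|x\|^N)$, so $h(E)=\Ex T=1$. The divergence of $Y-X$
from $\mathcal N(\boldsymbol 0,\bK_Z)$ is therefore
$\frac12\log|2\pi\ee\bK_E|-1<\frac12\log(4N)$.
\end{enumerate}
\end{rem}

\section{Achieving $R^\perp(D)$ by Dithered Lattice Quantization}
\label{sec:lattice}
The proof of achievability is now complete. The coders in~\cite{derque08} have
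the further feature of being lattice quantizers, and we show here that this
too can be recovered without~\cite{zamfed92,zamfed96}.

Let $\Lambda$ be a lattice whose Voronoi cell $V_0$ has unit volume, and let
$\nu$ be uniform on $V_0$. Then $\Cb=\Lambda-\nu$ is a stationary codebook:
(i) holds because $\nu$ is uniform modulo $\Lambda$, and (ii) holds because
the translates of $V_0$ by $\Lambda$ tile $\Rl^N$. Its error $E=-\nu$ has zero
mean and positive definite covariance. Nothing else about $\Cb$ was used to
derive~\eqref{eq:loss}. With this codebook, \eqref{eq:coder} is the
subtractively dithered quantizer with lattice $\bM\Lambda$ and shaped cell
$\bM V_0$. The dither need not be white, since only $|\bK_E|$ appears
in~\eqref{eq:loss}.

It remains to replace Lemma~\ref{lem:poisson}. We do so by the usual second
moment argument for random linear codes, cf.~\cite{loelig97,ordere16}, here
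with a single generator. Sharper bounds are given in~\cite{ordent25}.

\begin{lem}\label{lem:lattice}
\emph{For every $N\geq2$ there is a lattice of unit cell volume for which
$|2\pi\ee\bK_E|<(5N)^5$.}
\end{lem}
\begin{IEEEproof}
By Bertrand's postulate there is a prime $p$ with
$N^2\leq 2^{-N}v_Np\leq2N^2$. Since $v_N\leq2^N$, we have $p\geq N^2$. Let
$\mathcal A$ be the set of integer vectors of norm less than $p/2$. They are
distinct modulo $p$, and the unit cubes centered at them cover the open ball
of radius $(p-\sqrt N)/2$. Hence
\[
\mu\eq\frac{\#\mathcal A}{p^{N-1}}
\geq N^2\Big(1-\frac{\sqrt N}{p}\Big)^{N}
\geq N^2\Big(1-\frac1{\sqrt N}\Big)\geq\frac{N^2}4 .
\]

Let $B$ and $J$ be independent and uniform on $\{0,\dots,p-1\}^N$, and put
$\Lambda_B=\Zi B+p\Zi^N$. Modulo $p$, the vectors $J-kB$, $0\leq k<p$, are
uniform and pairwise independent. The number of them that are congruent to a
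point of $\mathcal A$ thus has mean $\mu$ and variance at most $\mu$. By
Chebyshev's inequality, it vanishes with probability at most $4/N^2$. When it
does not vanish, $\dist(J,\Lambda_B)^2\leq p^2/4$. In every case
$\dist(J,\Lambda_B)^2\leq Np^2/4$, because $p\Zi^N\subseteq\Lambda_B$. Let $W$
be uniform on $[-\frac12,\frac12)^N$ and independent of $(B,J)$. As $W$ has
zero mean,
\begin{align*}
\Ex\dist(J+W,\Lambda_B)^2&\leq\Ex\dist(J,\Lambda_B)^2+\Ex\|W\|^2\\
&\leq\tfrac{p^2}4\big(1+\tfrac4N\big)+\tfrac N{12}
\leq\tfrac{p^2}4\big(1+\tfrac5N\big).
\end{align*}

Fix a value $b$ of $B$ for which the conditional expectation obeys this bound.
Since $J+W$ is uniform modulo $\Lambda_b$, that expectation is the mean
squared norm over the Voronoi cell of $\Lambda_b$. The cell has volume at
least $p^{N-1}$, so after scaling to unit volume we have
$\tr\bK_E\leq\frac14p^{2/N}(1+5/N)$. The arithmetic-geometric mean inequality,
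the choice of $p$ and~\eqref{eq:stirling} now give
\[
|2\pi\ee\bK_E|\leq\Big(\frac{2\pi\ee}N\Big)^{N}\frac{p^2\ee^5}{4^N}
<16\,\ee^5N^5<(5N)^5 ,
\]
as claimed.
\end{IEEEproof}

\begin{thm}\label{thm:lattice}
\emph{Under the assumptions of Theorem~\ref{thm:main}, the coder can be taken
to be a shaped, subtractively dithered lattice quantizer, provided that the
upper bound in~\eqref{eq:main} is replaced by $5\log(5N)/(2N)$.}
\end{thm}
\begin{IEEEproof}
In the proof of Theorem~\ref{thm:main}, take $\Cb=\Lambda-\nu$ with $\Lambda$
from Lemma~\ref{lem:lattice}. The last term of~\eqref{eq:loss} is then
strictly less than $\frac52\log(5N)$.
\end{IEEEproof}

\section{Conclusions}
For zero-mean Gaussian sources and all positive distortions, entropy-coded
rounding to a shared, linearly shaped Poisson codebook achieves $R^\perp(D)$,
with a loss of at most $\log(4N)/(2N)$ at block length $N\geq2$. The proof
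rests on three features of the codebook: its symmetry, its unit density, and
the probability that it misses a ball. A dithered lattice has unit density and
enough symmetry for the same rate bound, so the lattice form of the result
needs only one additional counting argument.

\begin{thebibliography}{99}
\bibitem{gallag68}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}.
Wiley, 1968.

\bibitem{derost08}
M.~S. Derpich, J.~{\O}stergaard, and G.~C. Goodwin, ``The quadratic Gaussian
rate-distortion function for source uncorrelated distortions,'' in
\emph{Proc. Data Compression Conf.}, 2008, arXiv:0801.1703.

\bibitem{derque08}
M.~S. Derpich, J.~{\O}stergaard, and D.~E. Quevedo, ``Achieving the quadratic
Gaussian rate-distortion function for source uncorrelated distortions,''
arXiv preprint, Jan. 2008.

\bibitem{zamfed92}
R.~Zamir and M.~Feder, ``On universal quantization by randomized
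uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2,
1992.

\bibitem{zamfed96}
R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans.
Inf. Theory}, vol.~42, no.~4, 1996.

\bibitem{ordere16}
O.~Ordentlich and U.~Erez, ``A simple proof for the existence of `good' pairs
of nested lattices,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~8, 2016,
arXiv:1209.5083.

\bibitem{ordent25}
O.~Ordentlich, ``The Voronoi spherical CDF for lattices and linear codes: New
bounds for quantization and coding,'' arXiv:2506.19791, 2025.

\bibitem{harsha10}
P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication
complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1,
2010.

\bibitem{lielg18}
C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and
applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
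no.~11, 2018.

\bibitem{li26}
C.~T. Li, ``The optimal constant for one-shot channel simulation and strong
functional representation lemma,'' arXiv:2611.13397, 2026.

\bibitem{hill26}
S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich, ``Rejection sampling is
optimal for relative entropy coding,'' arXiv:2604.23076, 2026.

\bibitem{linli24}
C.~W. Ling and C.~T. Li, ``Rejection-sampled universal quantization for
smaller quantization errors,'' arXiv:2402.03030, 2024.

\bibitem{akyros13}
E.~Akyol and K.~Rose, ``On constrained randomized quantization,'' \emph{IEEE
Trans. Signal Process.}, vol.~61, no.~13, 2013, arXiv:1206.2974.

\bibitem{konzam06}
I.~Kontoyiannis and R.~Zamir, ``Mismatched codebooks and the role of entropy
coding in lossy data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~52,
no.~5, 2006, arXiv:cs/0511009.

\bibitem{zador82}
P.~L. Zador, ``Asymptotic quantization error of continuous signals and the
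quantization dimension,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2,
1982.

\bibitem{anabac15}
V.~Anantharam and F.~Baccelli, ``Capacity and error exponents of stationary
point processes under random additive displacements,'' \emph{Adv. Appl.
Probab.}, vol.~47, no.~1, 2015.

\bibitem{laspen17}
G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{loelig97}
H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,''
\emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.
\end{thebibliography}

\end{document}
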